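\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\dA}{d_{\calA_+}}
\newcommand{\dH}{d_{H^\infty}}
\newcommand{\dg}{d_{\mathrm{g}}}
\newcommand{\muopt}{\mu_{\mathrm{opt}}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Equivalence of two extensions of the $\nu$-metric]{On the equivalence of two extensions of Vinnicombe's metric over $\calA_+$: a short proof and a corrected bound}
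\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\calA_+$ be the algebra of Laplace transforms of finite complex measures on $[0,\infty)$ with no singular continuous part. Rupp and Sasane compared two extensions, $\dA$ and $\dH$, of the $\nu$-metric to scalar stabilizable plants over $\calA_+$. Their theorem says that the two differ, but that both induce the gap topology. We give a short direct proof, through the inequalities $\mu^2\dH\leq\mu\,\dg\leq\dA\leq\dH$, where $\dg$ is the gap metric and $\mu$ is the stability margin of the first plant. The lower bound for $\dH$ improves theirs. Their upper bound, which has $\mu$ in place of $\mu^2$, is false, and we show that the exponent $2$ is optimal. The same example shows that $\dH$ violates the triangle inequality. The proof extends to matricial plants with normalized left and right coprime factorizations.
\end{abstract}

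\maketitle

\section{Introduction}

In the \emph{stabilization problem} over an integral domain $R$ of stable transfer functions, a plant $P$ in the field of fractions of $R$ is given, and a controller $C$ in the same field is sought for which
$$
H(P,C):=\begin{bmatrix}P\\1\end{bmatrix}(1-CP)^{-1}\begin{bmatrix}-C&1\end{bmatrix}
$$
has entries in $R$. \emph{Robust} stabilization asks that $C$ should also work for the plants near $P$, and so it requires a distance between plants. For rational plants, Vinnicombe's $\nu$-metric \cite{Vin} serves this purpose. For $R=\calA_+$ it has two extensions: $\dA$ from \cite{BalSas}, which uses an index on the imaginary axis, and $\dH$ from \cite{Sas}, which uses winding numbers inside the right half plane.

The main result of Rupp and Sasane \cite{RupSas} is that $\dA\neq\dH$, and that both nevertheless induce the topology of the gap metric $\dg$. They derive the equivalence from the estimate
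\begin{equation}\label{eq_RS}
\muopt(P_1)\,\dA(P_1,P_2)\leq\dH(P_1,P_2)\leq\frac{\dA(P_1,P_2)}{\muopt(P_1)},
\end{equation}
where $\muopt$ is the optimal stability margin. Their argument uses an infimum formula for $\dH$, a robust stability theorem, two corona theorems, and the results of \cite{Sas0} on $\dg$. The last of these rest on Georgiou's formula for the gap, on the solution of an $H^\infty$ optimization problem within $\calA_+$, and on the Fredholm theory of Toeplitz operators.

We prove instead that any two stabilizable plants $P_1,P_2$ over $\calA_+$ satisfy
\begin{equation}\label{eq_cycle}
\mu^2\,\dH(P_1,P_2)\leq\mu\,\dg(P_1,P_2)\leq\dA(P_1,P_2)\leq\dH(P_1,P_2),
\end{equation}
where $\mu=\mu(P_1)\geq\muopt(P_1)$ is the positive margin defined in Subsection~\ref{subsec_margin}. This identifies all three topologies at once. Each inequality has a short direct proof. Beyond elementary function theory and Hilbert space geometry, we use only the basic properties of the index with which $\dA$ is defined.

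The last inequality in \eqref{eq_cycle} strengthens the left half of \eqref{eq_RS}. For the right half we obtain $\muopt^2$ in place of $\muopt$. This change is necessary: \emph{the right half of \eqref{eq_RS} is false}, and no exponent below $2$ will do. Also, $\dH$ does not satisfy the triangle inequality, although its small balls are balls of the metric $\dA$. The topological conclusion of \cite{RupSas} holds in full.

Section~\ref{section_recap} contains the definitions. Section~\ref{section_example} gives an example which proves the noncoincidence and the negative statements just made. Section~\ref{section_equivalence} proves \eqref{eq_cycle} and ends with the matricial case, which was left open in \cite{RupSas} and \cite{Sas0}.

\section{Recap of the two distances on plants over $\calA_+$}
\label{section_recap}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for its supremum over $i\mR$, and ${}^*$ for the pointwise conjugate transpose. The closed right half plane is $\mC_{\geq0}$, and $\inv R$ is the group of units of a ring $R$.

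\subsection{The algebras $\calA_+$, $\calA$ and the index $W$}
The elements of $\calA_+$ are the functions $h=\widehat{h_a}+h_{AP}$ on $\mC_{\geq0}$, where $\widehat{h_a}$ is the Laplace transform of some $h_a\in L^1(0,\infty)$, and
$$
h_{AP}(s)=\sum_k h_ke^{-st_k},\qquad (h_k)\in\ell^1,\quad t_k\geq0.
$$
They satisfy $|h(s)|\leq\|h\|_\infty$ on $\mC_{\geq0}$, as do matrices over $\calA_+$. By the Riemann--Lebesgue lemma, $h(s)-h_{AP}(s)\to0$ as $|s|\to\infty$ in $\mC_{\geq0}$.

Allowing $h_a\in L^1(\mR)$ and $t_k\in\mR$ gives the Banach algebra $\calA$ of functions on $i\mR$. For $h\in\inv\calA$ one sets
$$
W(h)=\big(w_{\mathrm{av}}(h_{AP}),\,w(h/h_{AP})\big)\in\mR\times\mZ,
$$
where $w$ is the winding number along $i\mR\cup\{\infty\}$, and
$$
w_{\mathrm{av}}(g)=\lim_{y\to\infty}\frac{\arg g(iy)-\arg g(-iy)}{2y}.
$$
We use the following standard facts; see \cite[\S5.3]{BalSas} and \cite{SasN}.
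\begin{itemize}
\item[(W1)] An element $h\in\calA$ is invertible if and only if $\inf_{i\mR}|h|>0$.
\item[(W2)] $W(gh)=W(g)+W(h)$, $W(h^*)=-W(h)$, and $W$ is constant along continuous paths in $\inv\calA$.
\item[(W3)] (Nyquist criterion.) If $h\in\calA_+\cap\inv\calA$ and $W(h)=(0,0)$, then $h\in\inv\calA_+$.
\end{itemize}

\subsection{The notation $\mS(\calA_+)$, $G$, $\widetilde G$}
The set $\mS(\calA_+)$ consists of the plants with a \emph{normalized coprime factorization}. This means that $P=N/D$ with $N,D\in\calA_+$, that $XN+YD=1$ for some $X,Y\in\calA_+$, and that $|N|^2+|D|^2=1$ on $i\mR$. These are exactly the stabilizable plants \cite[Remark~3.1]{Sas0}. Put
$$
G=\begin{bmatrix}N\\D\end{bmatrix},\qquad \widetilde G=\begin{bmatrix}-D&N\end{bmatrix}.
$$
With two plants $P_1,P_2\in\mS(\calA_+)$ we associate the functions
$$
F:=G_1^*G_2=\overline{N_1}N_2+\overline{D_1}D_2,\qquad
\Delta:=\widetilde G_2G_1=N_2D_1-N_1D_2
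$$
on $\mC_{\geq0}$. Lagrange's identity reads
\begin{equation}\label{eq_lagrange}
|F|^2+|\Delta|^2=|G_1|^2|G_2|^2.
\end{equation}
In particular $\|\Delta\|_\infty\leq1$.

\subsection{The distances $\dA$ and $\dH$}
Let $\mD$ be the open unit disk, $\mT$ its boundary, and $\varphi(z)=(1+z)/(1-z)$. Consider two conditions on the pair $P_1,P_2$.
\begin{itemize}
\item[(A)] $F|_{i\mR}\in\inv\calA$ and $W(F)=(0,0)$.
\item[(H)] For some $\rho\in(0,1)$, the function $F\circ\varphi$ is bounded away from $0$ on $\rho<|z|<1$, and has winding number $0$ on the circles $r\mT$, $\rho<r<1$.
\end{itemize}

\begin{definition}
We set $\dA(P_1,P_2)=\|\Delta\|_\infty$ if (A) holds, and $\dA(P_1,P_2)=1$ otherwise. We set $\dH(P_1,P_2)=\|\Delta\|_\infty$ if (H) holds, and $\dH(P_1,P_2)=1$ otherwise.
\end{definition}

In \cite{RupSas,Sas}, $\dH$ is written as a limit as $\rho\to1$. That is the same definition, because the condition in (H) persists when $\rho$ increases. Note that (H) holds whenever $F$ is bounded away from $0$ on the whole open half plane, since $\mD$ is simply connected.

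The \emph{topology induced by} a distance $d$ is the one in which a set is open if, with each of its points $P$, it contains a ball $\{P':d(P,P')<r\}$ with $r>0$. This makes sense without the triangle inequality.

\subsection{The stability margin}\label{subsec_margin}
For $P\in\mS(\calA_+)$, define
$$
\mu(P):=\sup\big\{\|L\|_\infty^{-1}: L\in\calA_+^{1\times2},\ LG=1\big\}.
$$
Such rows $L$ exist by coprimeness, and each satisfies $1\leq\|L\|_\infty|G(s)|$. Hence
\begin{equation}\label{eq_mu}
0<\mu(P)\leq|G(s)|\leq1\qquad(s\in\mC_{\geq0}).
\end{equation}
The margin $\muopt(P)$ of \cite{RupSas} is the supremum of $\|H(P,C)\|_\infty^{-1}$ over the stabilizing controllers $C\in\mS(\calA_+)$. For such a $C$, the row $L=D^{-1}(1-CP)^{-1}\begin{bmatrix}-C&1\end{bmatrix}$ satisfies $LG=1$ and $GL=H(P,C)$. It has entries in $\calA_+$ because $G$ is left invertible over $\calA_+$, and $\|L\|_\infty=\|H(P,C)\|_\infty$ because $G$ is isometric on $i\mR$. Thus $\muopt(P)\leq\mu(P)$.

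\section{An example with $\dA(P_1,P_2)$ small and $\dH(P_1,P_2)=1$}
\label{section_example}

Fix $a\geq4$. We first factorize the plant $P=ae^{-s}-b$, where $b\geq0$. Define $p>q\geq0$ by $p\pm q=\sqrt{1+(a\pm b)^2}$. Then $|p-qe^{-s}|^2=1+|P|^2$ on $i\mR$, and so
$$
D=(p-qe^{-s})^{-1}\in\inv\calA_+,\qquad N=PD
$$
is a normalized coprime factorization. It satisfies $\re D>0$ and
$$
\|D\|_\infty=D(0)=\big(1+(a-b)^2\big)^{-1/2}.
$$

Now take
$$
P_1=ae^{-s},\qquad P_2=ae^{-s}-2.
$$
Then $F=\overline{D_1}D_2(1+\overline{P_1}P_2)$ and $\Delta=D_1D_2(P_2-P_1)=-2D_1D_2$. On $i\mR$ we have $\re(1+\overline{P_1}P_2)\geq(a-1)^2$. So $F|_{i\mR}$ is invertible, equals its almost periodic part, and has bounded argument, which gives (A). On the other hand, at each point $\log a+2\pi ik$, $k\in\mZ$, we have $P_1=1$ and $P_2=-1$, so that $F=0$. These points leave every compact set, and so (H) fails. Therefore
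$$
\dA(P_1,P_2)=\frac{2}{\sqrt{(1+a^2)(1+(a-2)^2)}}<1=\dH(P_1,P_2),
$$
and the two distances do not coincide. (The example in \cite{RupSas} also works through zeros of $F$ caused by a delay.)

The controller $C=0$ gives $\muopt(P_1)\geq(1+a^2)^{-1/2}$, while letting $s\to+\infty$ in \eqref{eq_mu} gives $\mu(P_1)\leq(1+a^2)^{-1/2}$. So both margins equal $(1+a^2)^{-1/2}$. For $a=4$,
$$
\frac{\dA(P_1,P_2)}{\muopt(P_1)}=\frac{2}{\sqrt5}<1=\dH(P_1,P_2),
$$
which disproves the right half of \eqref{eq_RS}. Moreover, $\dA(P_1,P_2)/\muopt(P_1)^2\to2$ as $a\to\infty$. Hence there are no constants $c>0$ and $\gamma<2$ such that $\dH\leq c\,\dA/\muopt(P_1)^\gamma$ for all pairs of plants.

\begin{remark}
Let $a=4$ and $P_3=4e^{-s}-1$. For $j=1,2$ we have
$$
\re(1+\overline{P_3}P_j)\geq1+|P_3|^2-|P_3|\geq3/4\quad\text{on }\mC_{\geq0}.
$$
So (H) holds for the pairs $P_1,P_3$ and $P_3,P_2$, and
$$
\dH(P_1,P_3)+\dH(P_3,P_2)=\frac1{\sqrt{170}}+\frac1{\sqrt{50}}<1=\dH(P_1,P_2).
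$$
Thus the triangle inequality stated in \cite[Theorem~3.15]{Sas} fails as well. The two failures have a common cause. The proofs of that theorem and of \cite[Proposition~4.1]{RupSas} need $G^*G=1$ throughout an annulus, whereas normalization provides it only on the boundary. We use neither result.
\end{remark}

\section{Equivalence of $\dA$, $\dH$ and the gap metric}
\label{section_equivalence}

Fix $P_1,P_2\in\mS(\calA_+)$. We write $\mu=\mu(P_1)$ and omit the argument $(P_1,P_2)$ from the distances.

\subsection{Comparison of the two index conditions}

\begin{proposition}\label{prop_1}
Condition \textup{(H)} implies condition \textup{(A)}. Hence $\dH$ equals either $\dA$ or $1$, and in particular $\dA\leq\dH$.
\end{proposition}

\begin{proof}
By (H) and continuity, $|F|\geq c>0$ on $\mC_{\geq0}$ outside the compact disk $\varphi(\rho\overline{\mD})$. In particular $F|_{i\mR}\in\inv\calA$.

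Put $E=G_{1,AP}^*G_{2,AP}$ on $\mC_{\geq0}$. Then $E=F_{AP}$ on $i\mR$, and $F-E\to0$ at infinity. As $E$ is almost periodic on vertical lines, each value $E(s)$ is the limit of $E(s+iy_n)$ for some sequence $y_n\to\infty$. Hence $|E|\geq c$ on all of $\mC_{\geq0}$.

By dominated convergence, the functions $E(\sigma+\cdot)$, $0\leq\sigma\leq\infty$, form a path from $F_{AP}$ to a nonzero constant which is continuous in $\|\cdot\|_\infty$. The quotient of two nearby functions on this path has bounded argument, so $w_{\mathrm{av}}$ is constant along it. Thus $w_{\mathrm{av}}(F_{AP})=0$.

Finally, $U=(F/E)\circ\varphi$ extends continuously to $\overline{\mD}$, with $U(1)=1$, and has no zeros in $\rho<|z|\leq1$. On $r\mT$, for $\rho<r<1$, the winding number of $F\circ\varphi$ is $0$ by (H), and that of $E\circ\varphi$ is $0$ because $E\circ\varphi$ has no zeros in $\mD$. So $U$ has winding number $0$ on $r\mT$, and hence on $\mT$. This says that $w(F/F_{AP})=0$.
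\end{proof}

\subsection{Comparison with the gap metric}
Let $H^2$ be the Hardy space of the right half plane. Multiplication by $G_j$ maps $H^2$ isometrically onto the \emph{graph} $\calG_j=G_jH^2\subset H^2\times H^2$. If $\Pi_j$ is the orthogonal projection onto $\calG_j$, then the \emph{gap metric} is
\begin{equation}\label{eq_gap}
\dg:=\|\Pi_1-\Pi_2\|=\max\big\{\|(I-\Pi_2)\Pi_1\|,\ \|(I-\Pi_1)\Pi_2\|\big\}\leq1.
\end{equation}
The equality holds because $\Pi_1-\Pi_2=\Pi_1(I-\Pi_2)-(I-\Pi_1)\Pi_2$, and these two terms act on orthogonal subspaces and have orthogonal ranges.

The next inequality is due to Vinnicombe \cite{Vin} for rational plants and to Sasane \cite{Sas0} over $\calA_+$. The multiplier $f$, the estimate \eqref{eq_eps} and the homotopy below all appear in \cite{Sas0}. We pass from them to the gap by the symmetry of the angle between two vectors, so that no infimum formula for $\dg$ is needed.

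\begin{proposition}\label{prop_2}
$\mu\,\dg\leq\dA$.
\end{proposition}

\begin{proof}
Let $L=\begin{bmatrix}X&Y\end{bmatrix}\in\calA_+^{1\times2}$ satisfy $LG_1=1$, and put $\varepsilon=\|L\|_\infty\,\dA$. We must show that $\dg\leq\varepsilon$, and we may assume that $\varepsilon<1$. Then $\dA<1$, so (A) holds and $\dA=\|\Delta\|_\infty$.

Put $f=LG_2\in\calA_+$. From $XN_1+YD_1=1$ we get $G_2-G_1f=\Delta\begin{bmatrix}Y&-X\end{bmatrix}^{\top}$, and so
\begin{equation}\label{eq_eps}
\|G_2-G_1f\|_\infty\leq\varepsilon.
\end{equation}
Multiplying by $G_2^*$ on $i\mR$ gives $\|1-F^*f\|_\infty\leq\varepsilon<1$. By (W1), the segment from $1$ to $F^*f$ lies in $\inv\calA$. So $f\in\inv\calA$, and $W(f)=W(F)=(0,0)$ by (W2). By (W3), $f\in\inv\calA_+$.

Consequently, as $v$ runs through $H^2\setminus\{0\}$, the vectors $x_1=G_1fv$ and $x_2=G_2v$ run through all of $\calG_1\setminus\{0\}$ and $\calG_2\setminus\{0\}$, respectively. By \eqref{eq_eps}, $\|x_2-x_1\|\leq\varepsilon\|x_2\|$. Hence
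$$
\frac{\dist(x_1,\mC x_2)}{\|x_1\|}
=\sqrt{1-\frac{|\langle x_1,x_2\rangle|^2}{\|x_1\|^2\|x_2\|^2}}
=\frac{\dist(x_2,\mC x_1)}{\|x_2\|}\leq\varepsilon.
$$
So both terms of the maximum in \eqref{eq_gap} are at most $\varepsilon$.
\end{proof}

For the remaining inequality we evaluate the graphs at a point of the half plane. Pointwise descriptions of the gap topology are well known for rational plants; see \cite{QiuDav} and the survey \cite{DoeSch}.

\begin{proposition}\label{prop_3}
If $\dg<\mu$, then $\dH\leq\dg$. In all cases, $\mu\,\dH\leq\dg$.
\end{proposition}

\begin{proof}
Fix $s$ with $\re s>0$, and let $k\in H^2$ be the reproducing kernel at $s$, scaled to have norm $1$. Thus $k(s)>0$, and $|u(s)|\leq k(s)\|u\|$ for all $u\in H^2\times H^2$. Since $G_1k$ is a unit vector in $\calG_1$, there is a $v\in H^2$ with $\|G_1k-G_2v\|\leq\dg$. Evaluating at $s$, we obtain
$$
|G_1(s)-\lambda G_2(s)|\leq\dg,\qquad\text{where }\lambda=v(s)/k(s).
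$$
The row $\widetilde G_2(s)$ annihilates $G_2(s)$, so applying it gives $|\Delta(s)|\leq\dg|G_2(s)|$. By \eqref{eq_mu}, it follows that $\|\Delta\|_\infty\leq\dg$. If $\dg<\mu$, then \eqref{eq_lagrange} and \eqref{eq_mu} also give
$$
|F(s)|^2\geq|G_2(s)|^2\big(|G_1(s)|^2-\dg^2\big)\geq\mu(P_2)^2(\mu^2-\dg^2)>0.
$$
This bound does not depend on $s$. So (H) holds, and $\dH=\|\Delta\|_\infty\leq\dg$. The second assertion follows because $\mu\leq1$ and $\dH\leq1$.
\end{proof}

\subsection{Equivalence of the topologies}

\begin{theorem}\label{thm_main}
For all $P_1,P_2\in\mS(\calA_+)$, with $\mu=\mu(P_1)$,
$$
\mu^2\,\dH\leq\mu\,\dg\leq\dA\leq\dH,
$$
and $\dH=\dA$ whenever $\dA<\mu^2$. The distances $\dA$, $\dH$ and $\dg$ induce the same topology on $\mS(\calA_+)$.
\end{theorem}

\begin{proof}
The inequalities are Propositions~\ref{prop_3}, \ref{prop_2} and \ref{prop_1}. If $\dA<\mu^2$, they give $\dH<1$, and then $\dH=\dA$ by Proposition~\ref{prop_1}. Since $\mu>0$ depends only on $P_1$, every ball about $P_1$ for one of the three distances contains a ball about $P_1$ for each of the others.
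\end{proof}

\subsection{Several inputs and outputs}
Consider $p\times m$ plants which have normalized right and left coprime factorizations $P=ND^{-1}=\widetilde D^{-1}\widetilde N$ over $\calA_+$. Keep $G$ as before, and put $\widetilde G=\begin{bmatrix}-\widetilde D&\widetilde N\end{bmatrix}$. Then $\widetilde GG=0$, the matrix $G$ is left invertible over $\calA_+$, and $\begin{bmatrix}G&\widetilde G^*\end{bmatrix}$ is unitary on $i\mR$. As in \cite{BalSas,Sas}, the distances $\dA$ and $\dH$ are defined using $F=\det(G_1^*G_2)$ and $\Delta=\widetilde G_2G_1$. The graph is $G(H^2)^m$, and $\mu(P)$ is defined using the left inverses $L$ of $G$ over $\calA_+$, so that $|G(s)\xi|\geq\mu(P)|\xi|$ for $\xi\in\mC^m$. (For an equivalence of gap and $\nu$-gap topologies in a time-varying setting, see \cite{KhoCan}.)

\begin{theorem}
Theorem~\ref{thm_main} also holds for the set of $p\times m$ plants with normalized right and left coprime factorizations over $\calA_+$.
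\end{theorem}

\begin{proof}
The proof of Proposition~\ref{prop_1} applies with $E=\det(G_{1,AP}^*G_{2,AP})$.

In Proposition~\ref{prop_2}, take $f=LG_2$ again. On $i\mR$, put $B=L\widetilde G_1^*$ and $M=G_1^*G_2$. From $G_1G_1^*+\widetilde G_1^*\widetilde G_1=I$ we get
$$
G_2-G_1f=(\widetilde G_1^*-G_1B)\,\widetilde G_1G_2,\qquad
|\widetilde G_1^*-G_1B|^2=1+|B|^2=|L|^2.
$$
Since $M$ is square, $|\widetilde G_1G_2|^2=|I-M^*M|=|I-MM^*|=|\Delta|^2$. This proves \eqref{eq_eps}, and so $\|I-M^*f\|_\infty\leq\varepsilon$. The determinants of the matrices on the segment from $I$ to $M^*f$ have modulus at least $(1-\varepsilon)^m$. So (W1)--(W3) give $\det f\in\inv\calA_+$, and $f$ is invertible over $\calA_+$. The rest of that proof is unchanged.

In Proposition~\ref{prop_3}, use $G_1k\xi$ in place of $G_1k$, for a unit vector $\xi\in\mC^m$. This shows that $G_1(s)\xi$ lies within $\dg$ of the range of $G_2(s)$. Applying the contraction $\widetilde G_2(s)$ gives $\|\Delta\|_\infty\leq\dg$. Let $x$ be the orthogonal projection of $G_1(s)\xi$ onto that range. The singular values of $G_2(s)$ are at least $\mu(P_2)$, so if $\dg<\mu$, then
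$$
|G_2(s)^*G_1(s)\xi|=|G_2(s)^*x|\geq\mu(P_2)|x|\geq\mu(P_2)\sqrt{\mu^2-\dg^2}.
$$
Thus $F$ is bounded away from $0$, and (H) holds. The three propositions now give the theorem as before.
\end{proof}

\end{document}
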